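# The Price of Slow Drift: Long-Run Gain and Probing for Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system that drifts slowly can be stabilized online under adversarial disturbances. We ask how small its state can be kept once the learning transient is over. Consider $x_{t+1}=A_tx_t+u_t+w_t$ in $\mathbb R^n$, with $\|A_t\|\le\kappa$ for a fixed $\kappa\ge2$, disturbances in the Euclidean unit ball, and Frobenius drift at most $\delta$ per step. For $0<\delta\le c/\sqrt n$, we show that the best worst-case value of $\limsup_t\|x_t\|$ is, up to constant factors,
$$\sqrt{n/\ln(1/\delta)}+e^{\Theta(n^2\delta^2)}.$$
Without drift it is $1$. We also determine the cost of probing too gently. If the state must settle within radius $\sigma$ whenever drift and disturbances stop, and $C\le\sigma\le c\sqrt{n/\ln(1/\delta)}$, the best value becomes $e^{\Theta(n/\sigma^2+n^2\delta^2)}$. Finally, for compact model sets with $m$ inputs and uniformly bounded system and Riccati matrices, we obtain $O\big(1+\sqrt{m/\ln(1/\delta)}\big)$ when $0<\delta\le c/m^2$, whatever the state dimension.

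## I. Introduction

Learning to control an unknown linear time-invariant (LTI) system can force a transient that is exponentially large in the dimension [1]. For an LTI system this price is paid once. Physical plants change with wear and operating conditions, however, so what a controller has learned eventually expires. We study the resulting long-run cost for linear time-varying (LTV) systems
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the model $\theta_t=[A_t\ B_t]$ is unknown, and $w_t$ is bounded and adversarial.

One line of work concerns **stabilization without identification**. Classical adaptive controllers tolerate slow variation without persistent excitation [2], [3]. More recent methods select models consistent with the data by convex body chasing (CBC) [4], [5]. For a scalar LTI system, Ho [6] shows that this passive approach exactly minimizes the worst-case peak. Yu, Gupta and Wierman [7] extend CBC to (1) and prove bounded-input-bounded-output (BIBO) stability under slow drift. Their partial-path lemma charges the diameter of the model set on every time interval, so their state bound stays exponential in the dimension at all times. Whether such a recurring charge is necessary is the question behind this paper.

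A second line concerns **the limits of learning under bounded noise**. Adaptive loops that lack excitation can burst [8]. The closest work to our lower bounds is that of Tsakalis [9], who derives worst-case bursts for a wide class of estimation algorithms without sufficient excitation. When excitation is allowed, near-optimal worst-case identification can require exponentially long experiments [10], [11], and time variation limits the useful length of an experiment [12]. These results do not determine the best closed-loop gain, because a probing signal adds to the very state that is to be kept small.

In this paper we determine that gain for fully actuated systems with Euclidean-bounded disturbances and drift $\delta\le c/\sqrt n$, up to constants in the prefactors and the exponent (Theorem 1). The dependence on drift is very weak at first: a dimension-free gain requires $\delta$ to be exponentially small in $n$. For the same systems we find a threshold of order $\sqrt{n/\ln(1/\delta)}$ for the probing amplitude, and give matching bounds on the bursts that recur below it (Theorem 2). For sufficiently slow drift, the upper bound extends to unknown $(A_t,B_t)$ in any compact, uniformly stabilizable set (Theorem 3).

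Our proofs use several known ideas. These are the dead-zone projection estimator [13], identification by inputs that dominate the current state [1], the direction-by-direction lower-bound construction of [1], and the geometry of approximating a ball by a polytope with few vertices [14]. The main new algorithmic ingredient is to *rehearse* each large probe at a smaller amplitude, so that the probe does not trigger the burst it is meant to prevent.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto $V$. Positive constants $c,C$ depend only on the bounds $\kappa,p$ below and may change between occurrences.

## II. Preliminaries

### A. Gain and model assumptions

We take $x_0=0$. Let $P(\theta)$ and $K(\theta)$ be the Riccati matrix and the linear quadratic regulator (LQR) gain of $\theta$ with identity cost matrices.

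**Assumption 1.** For all $t$, $\|w_t\|\le1$ and $\|\theta_{t+1}-\theta_t\|_F\le\delta$.

**Assumption 2.** The models lie in a known compact set $\Theta$. Every $\theta=[A\ B]\in\Theta$ is stabilizable, with $\|A\|,\|B\|\le\kappa$ and $\|P(\theta)\|\le p$.

The *fully actuated class* is $\Theta=\{[A\ I]:\|A\|\le\kappa\}$ with $\kappa\ge2$. It satisfies Assumption 2 with $m=n$ and $p=1+\kappa^2$.

A *policy* $\pi$ chooses $u_t$ from $x_0,\dots,x_t$ and possibly a random seed. It may depend on $\Theta$ and $\delta$. A *scenario* consists of a fixed admissible model sequence and a rule that chooses $w_t$ from the states and inputs up to and including time $t$. Against a deterministic policy, such a rule amounts to a fixed disturbance sequence. A scenario is *quiet* if, from some deterministic time on, $\theta_t$ is constant and $w_t=0$.

**Definition 1 (Long-run gain and idle level).** The number $\mathsf{gain}(\pi)$ is the least $\gamma\in[0,\infty]$ such that $\limsup_t\|x_t\|\le\gamma$ almost surely in every scenario. The number $\mathsf{idle}(\pi)$ is defined in the same way using only quiet scenarios. Set
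$$\Gamma(\delta)=\inf_\pi\mathsf{gain}(\pi),\qquad \Gamma(\delta,\sigma)=\inf\{\mathsf{gain}(\pi):\mathsf{idle}(\pi)\le\sigma\}.$$

The idle level measures the excitation that a policy sustains by itself. Clearly $\mathsf{idle}(\pi)\le\mathsf{gain}(\pi)$. Aligning $w_t$ with $A_tx_t+B_tu_t$ shows that $\mathsf{gain}(\pi)\ge1$. We use the abbreviations
$$S=\sqrt{\frac{n}{\ln(1/\delta)}},\qquad \Lambda(\sigma)=\frac n{\sigma^2}+n^2\delta^2 .$$

**Remark 1.** We measure states and disturbances in the same norm, whereas [7] assumes $\|w_t\|_\infty\le W$. Our upper bounds apply to that model after scaling by $\sqrt nW$. Our lower bounds are for the Euclidean ball.

### B. Consistent model chasing

The controller of [7] selects $\widehat\theta_t$ among the models that explain the latest transition. Under Assumption 1 this set is
$$\mathcal P_t=\{[A\ B]\in\Theta:\|x_{t+1}-Ax_t-Bu_t\|\le1\}.$$
For convex $\Theta$, the functional Steiner point [5] selects $\widehat\theta_t\in\mathcal P_t$ with path length at most $n(n+m)$ times that of any other selection from the same starting point. The long-run behavior of this method changes abruptly when drift is introduced.

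**Proposition 1.** *On the fully actuated class, let $\widehat\theta_t$ be selected in this way.*

1. *If $\delta=0$, the law $u_t=-\widehat A_{t-1}x_t$ has gain $1$. Hence $\Gamma(0)=1$.*
2. *For every $\delta>0$, both this law and the law $u_t=K(\widehat\theta_{t-1})x_t$ of [7] have gain at least $\kappa^{n-1}$.*

*Proof.* See Appendix F.

## III. Main Results

We use two deterministic policies. Both repeat an experiment forever and refit the model after each repetition, which we call an *epoch*.

Algorithm 1 is for the fully actuated class. It keeps an estimate $\widehat A_t$ with $\|\widehat A_t\|\le\kappa$. To *aim at $r$* means to apply $u_t=r-\widehat A_tx_t$ and record the residual $y_t=x_{t+1}-r$. To *correct* means to set
$$\widehat A_{t+1}=\mathsf{proj}\big(\widehat A_t+y_tx_t^\top/\|x_t\|^2\big),$$
where $\mathsf{proj}$ is the Frobenius projection onto $\{A:\|A\|\le\kappa\}$. Within an epoch, the estimate changes only by corrections. Each direction is first tried at amplitude about $\sqrt M$. The full probe of amplitude $M$ follows only if this rehearsal was predicted well.

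> **Algorithm 1: Rehearsed probing**
>
> **Input:** amplitude $M$. **Initialize:** $\widehat A_0=0$, $\beta=200\kappa$.
>
> In each epoch, run rounds $i=1,\dots,n$. With $t$ the starting time of the round:
>
> 1. Choose a unit vector $g_i\perp v_1,\dots,v_{i-1}$ and set $a=\max\{\sqrt M,\beta\|x_t\|\}$.
> 2. Aim at $ag_i$. Correct if $\|y_t\|>4$.
> 3. Aim at $0$. Correct if $\|y_{t+1}\|>\beta$.
> 4. If a correction was made (a *short round*), set $(\tau_i,d_i)=(t+1,a)$. Otherwise (a *long round*), aim at $Mg_i$, then aim at $0$, and set $(\tau_i,d_i)=(t+3,M)$.
> 5. Store $v_i=x_{\tau_i}/d_i$ and $z_i=(x_{\tau_i+1}-u_{\tau_i})/d_i$.
>
> At the end of the epoch, replace the estimate by a minimizer of $\sum_i\|Av_i-z_i\|^2$ over $\|A\|\le\kappa$.

Algorithm 2 applies under Assumption 2. It uses the time afforded by slow drift to probe many more than $m$ directions. Let $h=h(\kappa,p)$ be the integer from Lemma 4 in Appendix B, and let $G(\theta)$ be the vertical stack of $B,AB,\dots,A^{h-1}B$.

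Given an integer $1\le b\le m$, split $\mathbb R^m$ into $s=\lceil m/b\rceil$ coordinate subspaces $J$ of dimension at most $b$, called *blocks*. Fix a $\frac12$-net $\mathcal N_J$ of the unit sphere of each block, with $|\mathcal N_J|\le5^b$.

> **Algorithm 2: Block probing**
>
> **Input:** block size $b$, parameters $\alpha\ge1$ and $\ell\in\mathbb N$. **Initialize:** $\widehat K=0$.
>
> In each epoch, visit the blocks in order and run one round for every $g\in\mathcal N_J$. With $t$ the starting time of the round:
>
> 1. Set $a=\alpha\sqrt s\,(1+\|x_t\|)$. Apply $u_t=ag$ and then $h-1$ zero inputs.
> 2. Store $z_g=(x_{t+1},\dots,x_{t+h})/a$.
> 3. Apply $u=\widehat Kx$ for $\ell h$ steps.
>
> At the end of the epoch, let $\widehat G_J=\widehat G_J\Pi_J$ minimize $\max_{g\in\mathcal N_J}\|\widehat G_Jg-z_g\|$. Let $\widehat\theta\in\Theta$ minimize $\|G(\widehat\theta)-\sum_J\widehat G_J\|$, and set $\widehat K=K(\widehat\theta)$.

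### A. Gain analysis

The analysis rests on a guarantee for each algorithm and an obstruction that applies to every policy. Assumption 1 is in force throughout.

**Lemma 1 (Rehearsed probing).** *On the fully actuated class, suppose $\beta^4\le M\le1/\delta$ and $\Lambda(M)\le cn$. Then Algorithm 1 has idle level at most $M$ and gain at most $2M+C\sqrt M\,e^{C\Lambda(M)}$.*

**Lemma 2 (Block probing).** *Under Assumption 2, suppose $\delta\,5^bs\ln(2s)\le c$. For suitable $\alpha$ and $\ell$, Algorithm 2 has gain at most $C\sqrt s$.*

**Lemma 3 (Recurrent bursts).** *On the fully actuated class, let $\pi$ be any policy and let $\delta>0$. For an integer $1\le k\le n$, put $N=\lceil2\sqrt k/\delta\rceil$. Then $\mathsf{gain}(\pi)\ge2^{k-3}$ if either*

*(a) $N+k\le n$, or*

*(b) $(1+\mathsf{idle}(\pi))^2(2k+4\ln N)\le n/16$.*

The proofs are in Appendices A, C and D. They lead to our main results.

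**Theorem 1 (Optimal long-run gain).** *For each $\kappa\ge2$ there are $c,C>0$ such that, on the fully actuated class, for all $n$ and $0<\delta\le c/\sqrt n$,*
$$c\left(\sqrt{\frac n{\ln(1/\delta)}}+e^{cn^2\delta^2}\right)\le\Gamma(\delta)\le C\left(\sqrt{\frac n{\ln(1/\delta)}}+e^{Cn^2\delta^2}\right).$$

**Theorem 2 (Probing threshold).** *In the setting of Theorem 1, if $C\le\sigma\le cS$, then*
$$e^{c(n/\sigma^2+n^2\delta^2)}\le\Gamma(\delta,\sigma)\le e^{C(n/\sigma^2+n^2\delta^2)}.$$
*If $\sigma\ge C(1+S)$, then $\Gamma(\delta,\sigma)$ satisfies both bounds of Theorem 1.*

**Theorem 3 (General model sets).** *Under Assumption 2, there are $c,C>0$ depending only on $\kappa,p$ such that*
$$\Gamma(\delta)\le C\Big(1+\sqrt{m/\ln(1/\delta)}\Big)\qquad\text{for }0<\delta\le c/m^2 .$$
*Moreover, $\Gamma(\delta)\le C\sqrt m$ for $\delta\le c/(m\ln 2m)$.*

Theorem 3 requires neither convexity of $\Theta$ nor controllability. By Theorem 1, its first bound has the optimal order on the fully actuated class.

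*Proof sketch.* The adversary needs $N\approx\sqrt k/\delta$ steps to build a matrix that doubles the state about $k$ times in succession. It can hide the construction by cancelling $A_tx_t$ with the disturbance, provided that the $N$ states visited are nearly orthogonal to some $k$-dimensional subspace.

An exactly orthogonal subspace exists for $k\approx n^2\delta^2$. If the states have norm about $\sigma$, a nearly orthogonal one exists when $\sigma^2(k+\ln N)\lesssim n$. A policy must therefore either sustain amplitude of order $S$ or accept bursts with $k\approx n/\sigma^2$.

For the upper bounds, a net determines the response on one block to accuracy $O(1/a)$. Joining $s$ blocks loses a factor $\sqrt s$, and very slow drift permits blocks of size $b\approx\ln(1/\delta)$. This gives Theorem 3.

With faster drift, there is time for only $O(n)$ probes. Their Frobenius error is of order $\sqrt{\Lambda(M)}$, which can amplify a residual by $e^{C\Lambda(M)}$. Rehearsal limits the residual of a full probe to $O(\sqrt M)$. When $\Lambda(M)$ is a small multiple of $\ln n$, the amplified residual is therefore still $O(M)$. Appendix E gives the formal proof. ∎

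**Corollary 1.** *Fix $\kappa\ge2$ and consider the fully actuated classes with drift $0<\delta_n\le c/\sqrt n$. The optimal gain is bounded in $n$ if and only if $\delta_n\le e^{-\Omega(n)}$. It is polynomially bounded if and only if $\delta_n=O(\sqrt{\ln n}/n)$.*

### B. Implementation

Algorithm 1 stores $O(n^2)$ numbers, regardless of elapsed time. A correction clips singular values, and the refit is one convex least-squares problem per epoch. The final fit in Algorithm 2 is generally nonconvex, and we make no efficiency claim for it. Neither algorithm needs an initial stabilizing controller, and neither avoids the initial transient of [1].

## IV. Examples

Both examples evaluate the results above on the fully actuated class, with $\kappa$ fixed and $n\to\infty$.

### A. Example 1: Varying the drift

| Drift $\delta$ | Optimal gain $\Gamma(\delta)$ |
|---|---|
| $0$ | $1$ |
| $e^{-n}$ | $\Theta(1)$ |
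| $e^{-\sqrt n}$ | $\Theta(n^{1/4})$ |
| $n^{-10}$ | $\Theta(\sqrt{n/\ln n})$ |
| $n^{-1}$ | $\Theta(\sqrt{n/\ln n})$ |
| $n^{-3/4}$ | $e^{\Theta(\sqrt n)}$ |

Slowing the drift from $n^{-1}$ to $n^{-10}$ improves the gain by at most a constant factor. In every row but the first, the chasing controllers of Proposition 1 have gain at least $\kappa^{n-1}$.

### B. Example 2: Varying the probing amplitude

Let $\delta=e^{-\sqrt n}$, so that $S=n^{1/4}$. An idle level of $Cn^{1/4}$ allows gain $\Theta(n^{1/4})$. Reducing it to $cn^{1/4}$ raises the best possible gain to $e^{\Theta(\sqrt n)}$.

## V. Concluding remarks

For fully actuated systems with Euclidean-bounded disturbances and drift at most $c/\sqrt n$, we have determined the order of the long-run gain and the cost of insufficient probing. Passive model chasing attains the optimal long-run gain without drift, but suffers recurring exponential bursts at every positive drift rate. Persistent probing reduces these to polynomial size exactly when $\delta=O(\sqrt{\ln n}/n)$.

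We have not optimized the constants. Open directions include the full gain curve for underactuated systems at faster drift, and matching bounds for disturbances in a cube.

## Appendix

### A. Proof of Lemma 1

At every step, $y_t=(A_t-\widehat A_t)x_t+w_t$, so $\|y_t\|\le2\kappa\|x_t\|+1$. In a round starting at $t$, this gives
$$\|y_t\|\le a/2,\qquad\|x_{t+1}\|\le2a.\tag{2}$$
In a long round we also have
$$\|x_{t+2}\|\le\beta,\qquad\|y_{t+2}\|\le3\kappa\beta\le M/2,\qquad\|x_{t+3}\|\le2M.\tag{3}$$
Fix an epoch. It lasts at most $4n$ steps. Let $D$ and $D'$ be the values of $\|A_t-\widehat A_t\|_F$ at the start of this epoch and the next.

**Bounding the corrections.** Put $e_t=\|y_t\|/\|x_t\|$ when a correction is made and $e_t=0$ otherwise. At a correction, $\|y_t\|>4$, so $x_t\ne0$. Since the projection is nonexpansive,
$$\|A_t-\widehat A_{t+1}\|_F^2\le\|A_t-\widehat A_t\|_F^2-\frac{\|y_t\|^2-2y_t^\top w_t}{\|x_t\|^2}\le\|A_t-\widehat A_t\|_F^2-\frac{e_t^2}2 .$$
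Until the refit, the quantity $\big(\|A_t-\widehat A_t\|_F^2+\frac12\sum_{j<t}e_j^2\big)^{1/2}$, with the sum restricted to the epoch, therefore grows by at most $\delta$ per step. Hence
$$Q:=\Big(\sum_{t\in\text{epoch}}e_t^2\Big)^{1/2}\le\sqrt2\,(D+4n\delta).\tag{4}$$

**Bounding the data error.** In a short round, let $\epsilon_i=\max\{e_t,e_{t+1}\}$. A correction at $t$ implies $4<e_ta/\beta$, and a correction at $t+1$ implies $\beta<2ae_{t+1}$. In either case $1/a\le2\epsilon_i/\beta$. Also $\|y_t\|\le\max\{4,e_ta/\beta\}$.

Thus both $\|v_i-g_i\|$ and $1/d_i$ are at most $\eta_i:=8\epsilon_i/\beta$. In a long round, (3) gives the same conclusion with $\eta_i:=3\kappa\beta/M$. Therefore
$$\eta:=\Big(\sum_i\eta_i^2\Big)^{1/2}\le\frac{8Q}\beta+\frac{3\kappa\beta\sqrt n}M.\tag{5}$$

By (2) and (3), $g_i^\top v_i\ge1/2$, so the $v_i$ are linearly independent. Let $q_1,\dots,q_n$ be their Gram–Schmidt orthonormalization. Among unit vectors orthogonal to $v_1,\dots,v_{i-1}$, the vector $q_i$ is closest to $v_i$. Hence $\|v_i-q_i\|\le\|v_i-g_i\|\le\eta_i$.

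**Bounding the refit.** Let $T$ be the start of the next epoch, and let $X,Z,U$ have columns $v_i,z_i,q_i$. Then
$$A_Tv_i-z_i=(A_T-A_{\tau_i})q_i+(A_T-A_{\tau_i})(v_i-q_i)-w_{\tau_i}/d_i .$$
The first terms are the columns of $\sum_{t\in\text{epoch}}(A_{t+1}-A_t)U\Pi_t$, where $\Pi_t$ retains the columns with $\tau_i\le t$. This matrix has Frobenius norm at most $4n\delta$. Consequently,
$$\|A_TX-Z\|_F\le4n\delta+(2\kappa+1)\eta .$$

The refitted estimate $\widehat A_T$ has no larger residual than $A_T$. Since $U$ is orthogonal and $\|X-U\|_F\le\eta$,
$$D'\le\|(A_T-\widehat A_T)X\|_F+2\kappa\eta\le8n\delta+7\kappa\eta\le\frac D2+10n\delta+\frac{21\kappa^2\beta\sqrt n}M .$$
The last step uses (4), (5) and $\beta=200\kappa$. Iterating and applying (4), we obtain $Q^2\le C_1\Lambda(M)$ in all sufficiently late epochs, with $C_1=C_1(\kappa)$.

**Bounding the amplitudes.** A short round ends with $\|x_{t+2}\|\le\max\{\beta,2ae_{t+1}\}$.

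During a long round the estimate is a constant $\widehat A$. From $\|y_t\|\le4$ and $\|y_{t+1}\|\le\beta$ we get
$$a\|(A_{t+1}-\widehat A)g_i\|\le\beta+1+8\kappa\le2\beta .$$
The round ends at $x_{t+4}=(A_{t+3}-\widehat A)(Mg_i+y_{t+2})+w_{t+3}$. Using $a\ge\sqrt M\ge\beta^2$ and $M\delta\le1$,
$$\|x_{t+4}\|\le2\beta\sqrt M+2M\delta+6\kappa^2\beta+1\le3\beta\sqrt M .$$

After either kind of round, the next amplitude therefore satisfies
$$a'\le\max\{3\beta^2\sqrt M,\ \mu a\},\qquad\mu:=2\beta e_{t+1}.\tag{6}$$
Let $C_2=2\beta^2C_1$. Because $\mu\le e^{(\mu^2-1)/2}$, the product of the multipliers $\mu$ over any $j$ rounds of a late epoch is at most $e^{C_2\Lambda(M)-j/2}$. If $\Lambda(M)\le n/(4C_2)$, a complete epoch contributes at most $e^{-n/4}$.

Any interval of rounds contains at most two incomplete epochs. Unrolling (6) thus gives
$$\limsup a\le3\beta^2\sqrt M\,e^{2C_2\Lambda(M)}.$$
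The gain bound follows from (2), (3) and the fact that each round starts with $\|x_t\|\le a/\beta$.

**Bounding the idle level.** In an epoch with constant $A$ and no disturbances, $z_i=Av_i$ on a basis, so the refit returns $A$. All later residuals vanish. After one more round, the states in each round are $0,\sqrt Mg_i,0,Mg_i$. ∎

### B. Auxiliary results

**Lemma 4.** *Under Assumption 2, there are an integer $h$ and $\epsilon\in(0,1]$, depending only on $\kappa,p$, with the following property. Let $\theta,\widehat\theta\in\Theta$ satisfy $\|G(\theta)-G(\widehat\theta)\|\le\epsilon$. Then every product of $h$ matrices $A'+B'K(\widehat\theta)$, with each $[A'\ B']$ within Frobenius distance $\epsilon$ of $\theta$, has norm at most $1/2$.*

*Proof.* Write $K=K(\theta)$, $F=A+BK$ and $\rho_*=\sqrt{1-1/p}$. The identity $P=I+K^\top K+F^\top PF$ gives $\|K\|\le\sqrt p$ and $\|F^j\|\le\sqrt p\rho_*^j$. The same bounds hold for $\widehat K=K(\widehat\theta)$ and $\widehat F=\widehat A+\widehat B\widehat K$.

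For $L=A+B\widehat K$, telescoping gives
$$L^h=F^h+\sum_{j<h}L^jB(\widehat K-K)F^{h-1-j},\qquad L^jB=A^jB+\sum_{i<j}(A^{j-1-i}B)\widehat K(L^iB).$$
The matrices $\widehat F^j\widehat B$ satisfy the second recursion with $(\widehat A,\widehat B)$ in place of $(A,B)$. By induction, $\|L^jB-\widehat F^j\widehat B\|\le C_h\epsilon$ for $j<h$, where $C_h$ depends only on $h,\kappa,p$. The first identity now yields
$$\|L^h\|\le\sqrt p\rho_*^h+2\kappa p^{3/2}h\rho_*^{h-1}+2phC_h\epsilon .$$
Choose $h$ so that the first two terms sum to at most $1/8$. Then choose $\epsilon$ so small that the third term is at most $1/8$, and that perturbing each factor of $L^h$ by $(1+\sqrt p)\epsilon$ changes the product by at most $1/4$. ∎

The next lemma is a standard random-projection estimate.

**Lemma 5.** *Given $y_1,\dots,y_N\in\mathbb R^n$ of norm at most $\rho$ and $1\le k\le n$, some $k$-dimensional subspace $V$ satisfies $\|\Pi_Vy_i\|^2\le\rho^2(2k+4\ln N)/n$ for all $i$.*

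*Proof.* Discard zero vectors and choose $V$ uniformly at random. Each $Z_i=\|\Pi_Vy_i\|^2/\|y_i\|^2$ has the law of $Z=(\xi_1^2+\dots+\xi_k^2)/\|\xi\|^2$, where $\xi$ is a standard Gaussian vector. Since $Z$ is independent of $\|\xi\|$, Jensen's inequality gives
$$\mathbb Ee^{nZ/4}\le\mathbb Ee^{\|\xi\|^2Z/4}=2^{k/2}.$$
Some $V$ therefore has $\sum_ie^{nZ_i/4}\le N2^{k/2}$. Taking logarithms proves the claim. ∎

### C. Proof of Lemma 2

Take $h,\epsilon$ from Lemma 4. Below, $C_0\ge1$ is a sufficiently large constant depending only on $\kappa,p$, and not on $\alpha$ or $\ell$. A block takes at most $T_b=5^b(\ell+1)h$ steps, and an epoch at most $sT_b$.

**Estimation.** Let $t_J$ be the starting time of block $J$. Consider a round in this block that starts at $t$. For $1\le j\le h$, the state $x_{t+j}$ equals $aA_{t+j-1}\cdots A_{t+1}B_tg$ plus a term of norm $O(1+\|x_t\|)$. All models in the block are within $\delta T_b$ of $\theta_{t_J}$. Thus these states have norm at most $C_0a$, and
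$$\|z_g-G(\theta_{t_J})g\|\le\nu:=C_0\Big(\delta T_b+\frac1{\alpha\sqrt s}\Big).$$

The matrix $\widehat G_J-G(\theta_{t_J})\Pi_J$ maps each net point to a vector of norm at most $2\nu$, so its operator norm is at most $4\nu$. The blocks are orthogonal, so the sum of these $s$ matrices has norm at most $4\nu\sqrt s$.

Let $T$ be the start of the next epoch. Then
$$\sum_J\big(G(\theta_T)-G(\theta_{t_J})\big)\Pi_J=\sum_{t\in\text{epoch}}\big(G(\theta_{t+1})-G(\theta_t)\big)\sum_{J:\,t_J\le t}\Pi_J .$$
Each inner sum is an orthogonal projection, and $G$ is $C_0$-Lipschitz on $\Theta$. This matrix therefore has norm at most $C_0\delta sT_b$. Altogether,
$$\Big\|\sum_J\widehat G_J-G(\theta_T)\Big\|\le\frac{4C_0}\alpha+5C_0\delta sT_b.\tag{7}$$

Set $\alpha=16C_0/\epsilon$ and $\ell=\lceil\log_2(2C_0\alpha\sqrt s)\rceil$. For small enough $c$, the hypothesis gives $\delta sT_b\le\epsilon/(20C_0)$. The right side of (7) is then at most $\epsilon/2$, so $\|G(\widehat\theta)-G(\theta_T)\|\le\epsilon$. This holds whichever gain was used during the epoch.

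**Regulation.** Every model in the next epoch is within $\epsilon$ of $\theta_T$. By Lemma 4, each stretch of $h$ feedback steps in that epoch satisfies $\|x_{\tau+h}\|\le\|x_\tau\|/2+C_0$. Hence, after the first epoch, a round starting at $x_t$ ends at a state of norm at most
$$2^{-\ell}C_0a+2C_0\le\tfrac12(1+\|x_t\|)+2C_0 .$$
The norms of the starting states thus have limit superior at most $1+4C_0$. All states within a round have norm $O(a)$, which is eventually $O(\sqrt s)$. ∎

### D. Proof of Lemma 3

Put $H=2^{k-3}$ and $\mathcal B=\{A:\|A\|\le2,\ \|A\|_F\le2\sqrt k\}$. We first prescribe a state trajectory that reaches norm $H$, then realize it with positive probability, and finally repeat.

**A scripted trajectory.** Given the history up to $x_{t_0}$, let $\tau=t_0+N$. The inputs below are the policy's responses to the scripted states, and ties are broken measurably.

For $t_0\le t\le\tau-2$, prescribe $x_{t+1}=u_t$. Let $V$ be a $k$-dimensional subspace minimizing $\max_{t_0\le t<\tau}\|\Pi_Vx_t\|$. Call the script *hidden* if this minimum is at most $1/4$.

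Choose a unit vector $q_0\in V$ such that $\Pi_Vu_{\tau-1}$ is a nonnegative multiple of $q_0$, and prescribe $x_\tau=u_{\tau-1}+q_0/4$.

For $j=0,\dots,k-2$, let $V_j=V\cap\{q_0,\dots,q_j\}^\perp$. Choose a unit vector $q_{j+1}\in V_j$ such that $\Pi_{V_j}u_{\tau+j}$ is a nonnegative multiple of $q_{j+1}$, and prescribe
$$x_{\tau+j+1}=u_{\tau+j}+2\sum_{i\le j}q_{i+1}q_i^\top x_{\tau+j}.$$
By induction, $\Pi_Vx_{\tau+j}\in\operatorname{span}(q_0,\dots,q_j)$ and $q_j^\top x_{\tau+j}\ge2^j/4$. In particular, $\|x_{\tau+k-1}\|\ge H$.

The matrix
$$A^*=2\sum_{i=0}^{k-2}q_{i+1}q_i^\top\in\mathcal B$$
satisfies $x_{t+1}=A^*x_t+u_t$ for $\tau\le t\le\tau+k-2$. It also satisfies $\|A^*x\|\le2\|\Pi_Vx\|$ for all $x$. With $\lambda_t=\min\{1,(t-t_0)/N\}$, a hidden script therefore obeys
$$\|x_{t+1}-u_t-\lambda_tA^*x_t\|\le3/4\qquad(t_0\le t\le\tau+k-2).\tag{8}$$

**One attempt.** Fix a finite $1/(4H)$-net $\mathcal N\subset\mathcal B$ in operator norm. An *attempt with guess* $A\in\mathcal N$ sets $A_t=\lambda_tA$ for $t_0\le t\le\tau+k-1$, and then returns the model to zero in $N$ equal steps. This model sequence is admissible.

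The disturbance is chosen to produce the next scripted state, as long as this requires norm at most $1$. From the first failure, or the end of the script, it is zero. This rule is causal because the script is causal.

Suppose the script is hidden and the guess is *right*, meaning $\|A-A^*\|\le1/(4H)$. By (8), the required disturbance is admissible whenever $\|x_t\|\le H$. The attempt therefore contains a state of norm at least $H$.

**Repetition.** Make nonoverlapping attempts at deterministic times $t_1<t_2<\cdots$, with independent uniform guesses. Between attempts, set $A_t=0$ and $w_t=0$. Under (a), every script is hidden, since $V$ can be orthogonal to all $N$ states.

Under (b), choose the times inductively. Given $t_1,\dots,t_{j-1}$, consider the continuation with no further attempts. It is quiet for each of the finitely many values of the earlier guesses. We can therefore take $t_j$ so large that, with probability at least $1-2^{-j}$, all its states from $t_j$ onward have norm at most $1+\mathsf{idle}(\pi)$.

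The first $N$ states of the $j$th script coincide with states of this continuation. On that event, Lemma 5 and (b) show that the script is hidden. By Borel–Cantelli, almost surely all but finitely many scripts are hidden.

The $j$th script, including its matrix $A^*$, is determined by the policy's seed and the earlier guesses. Conditionally on these, the $j$th guess is right with probability at least $1/|\mathcal N|$. Infinitely many guesses are therefore right almost surely, and $\limsup_t\|x_t\|\ge H$.

By Fubini's theorem, some fixed sequence of guesses achieves this for almost every seed. That sequence defines the required scenario. ∎

### E. Proof of Theorems 1–3

**Theorem 3.** The second assertion is Lemma 2 with $b=1$. For the first, take $b=\min\{m,\lceil\frac14\log_5(1/\delta)\rceil\}$. Since $s\le m\le\delta^{-1/2}$,
$$\delta\,5^bs\ln(2s)\le5\delta^{1/4}\ln(2/\sqrt\delta).$$
For small $c$, this meets the hypothesis of Lemma 2. The claim follows because $s\le1+Cm/\ln(1/\delta)$.

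For the rest of the proof, consider the fully actuated class. We may assume $\delta\le1/(3\sqrt n)$, so that $S\le\sqrt n\le1/\delta$.

**Lower bounds.** Fix a policy $\pi$ and put $\rho=1+\mathsf{idle}(\pi)$. We first show that
$$\mathsf{gain}(\pi)\ge2^{n^2\delta^2/64-4}.\tag{9}$$
Let $k=\lfloor n^2\delta^2/64\rfloor$. If $k=0$, the claim follows from $\mathsf{gain}(\pi)\ge1$. Otherwise $1\le k\le n/64$ and $N\le n/4+1$, so Lemma 3(a) applies.

Next we show that
$$\rho\le S/16\quad\Longrightarrow\quad\mathsf{gain}(\pi)\ge2^{n/(128\rho^2)-4}.\tag{10}$$
Here $n/(128\rho^2)\ge2\ln(1/\delta)\ge2$. Take $k=\lfloor n/(128\rho^2)\rfloor$. Then $N\le3\sqrt k/\delta\le\sqrt k/\delta^2$, so
$$\rho^2(2k+4\ln N)\le4k\rho^2+8\rho^2\ln(1/\delta)\le\frac n{32}+\frac n{32}.$$
Thus Lemma 3(b) applies.

If $\rho>S/16$, then $\mathsf{gain}(\pi)\ge\rho/2>S/32$. Otherwise, (10) gives
$$\mathsf{gain}(\pi)\ge2^{2\ln(1/\delta)}/16\ge1/(16\delta)\ge S/16 .$$
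Together with (9), this proves the lower bound in Theorem 1. That bound also holds for every $\Gamma(\delta,\sigma)$.

Now let $1\le\sigma\le cS$ with $c\le1/32$, and suppose $\mathsf{idle}(\pi)\le\sigma$. Then $\rho\le2\sigma\le S/16$. By (9) and (10),
$$\log_2\mathsf{gain}(\pi)\ge\Lambda(\sigma)/1024-4 .$$
Since $\Lambda(\sigma)\ge\ln(1/\delta)/c^2$, the additive constant is absorbed for small $c$. This proves the lower bound in Theorem 2.

**Upper bound below the threshold.** For $C\le\sigma\le cS$, apply Lemma 1 with $M=\sigma$. Its hypotheses hold for large $C$ and small $c$, because $\sigma\le1/\delta$ and $\Lambda(\sigma)/n=\sigma^{-2}+n\delta^2$. Moreover, $\Lambda(\sigma)\ge\ln(1/\delta)\ge\max\{1,\ln\sigma\}$. The gain is therefore at most $e^{C\Lambda(\sigma)}$.

**Upper bound above the threshold.** If $\delta$ is in the first range of Theorem 3, Algorithm 2 has gain, and hence idle level, at most $C(1+S)$.

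Otherwise $\ln(1/\delta)\le C_3\ln(2n)$, so $S\ge c_3n^{1/4}$, with $c_3,C_3$ depending only on $\kappa$. Run Algorithm 1 with $M=C_4S$. The hypotheses of Lemma 1 hold if we first take $C_4$ large and then take the constant in $\delta\le c/\sqrt n$ small.

Applying $xy\le x^2+y^2$ twice to the bound of Lemma 1 gives
$$\mathsf{gain}\le C_5\big(M+e^{C_5n/M^2}+e^{C_5n^2\delta^2}\big),$$
where $C_5$ does not depend on $C_4$. Since $n/M^2=\ln(1/\delta)/C_4^2$, a large $C_4$ makes the middle term at most $(2n)^{1/4}=O(S)$. The idle level is at most $C_4S$. This proves the upper bound in Theorem 1 and the last assertion of Theorem 2. ∎

### F. Proof of Proposition 1

Write either law as $u_t=\widehat K_{t-1}x_t$. In any scenario with an eventually constant model, the competitive guarantee gives $\widehat A_t$ finite path length, so $\widehat A_t$ converges. By consistency,
$$x_{t+1}=(\widehat A_t+\widehat K_{t-1})x_t+\widehat w_t,\qquad\|\widehat w_t\|\le1 .$$
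The feedback gain is continuous in the model, so these matrices converge to a Schur stable matrix, and the state is bounded. For the first law the limit is zero, which proves part 1.

For part 2, start from any finite history, return the model to zero and hold it there. Put $r_t=\widehat A_{t-1}x_t$. Play $w_t=r_t$ if $\|r_t\|\le1$, and $w_t=-r_t/\|r_t\|$ otherwise.

In the latter case, consistency forces $\|(\widehat A_t-\widehat A_{t-1})x_t\|>1$. This happens only finitely often, since the state is bounded and the estimates converge. Eventually $x_{t+1}=(\widehat A_{t-1}+\widehat K_{t-1})x_t$, so $x_t$ and $u_t$ tend to zero. At some finite time, the admissible disturbance $w_t=-u_t$ then sets the state exactly to zero.

Without disturbances, the state stays at zero however the model moves. Use the script of Appendix D with $V=\mathbb R^n$ and $N=\lceil\kappa\sqrt n/\delta\rceil$, replacing $q_0/4$ by $q_0$ and the factor $2$ by $\kappa$. The policy is deterministic, so $A^*$ can be computed in advance and reached while the state is zero. The script then attains norm at least $\kappa^{n-1}$. Repeating the construction proves the claim. ∎
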